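\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
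\newtheorem{assumption}{Assumption}

\title{The cost of a reliable termination criterion for stochastic gradient descent for binary classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a termination test for stochastic gradient descent (SGD) \emph{reliable} if, on every data distribution, it is unlikely to stop at a homogeneous linear classifier whose probability of misclassification is more than $\eps$ above that of the best such classifier. We determine, up to a constant factor in the exponent, how long a reliable test with subquadratic memory must run on two isotropic Gaussian classes. Fix the signal-to-noise ratio, a number $\gamma\in(0,1)$ and a sufficiently small $\eps$, and let the dimension $d$ grow. Logistic SGD with a suitably small constant step-size finds an $\eps$-optimal classifier in $O(d)$ iterations. We prove that, nevertheless, every reliable one-pass procedure with at most $d^{2-\gamma}$ bits of memory needs $d^{\Omega(\gamma/\eps)}$ examples before it can stop. No complexity assumption is used. Conversely, we give a reliable test that stores $O(d)$ numbers and stops this SGD run after $d^{O(1/\eps)}$ iterations. The lower bound rests on a memory--sample tradeoff for detecting a hidden direction. The same tradeoff shows that one-pass agnostic learning of halfspaces under Gaussian inputs, with the same memory, requires $d^{\Omega(\gamma/\eps^2)}$ examples.
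\end{abstract}

\section{Introduction}
A linear classifier is usually trained by applying \textit{stochastic gradient descent} (SGD) to
\begin{equation}\label{eq:loss}
\min_{\btheta\in\R^d} f(\btheta):=\bE_{(\bzeta,y)\sim\cP}\,\ell(\bzeta^T\btheta,y),
\end{equation}
where $\bzeta\in\R^d$ is a feature vector, $y\in\{0,1\}$ is its label and $\ell$ is a convex loss. The method is cheap because it reads one example at a time and keeps only a few vectors. One would like the decision to stop to be equally cheap.

\citet{BPV} asked for an inexpensive test that terminates constant step-size SGD with no loss in the quality of the solution. They stressed that quality should mean the probability of misclassification, for which \eqref{eq:loss} is only a surrogate. They proposed to stop as soon as a fresh example has margin at least one, and they analyzed this rule for two isotropic Gaussian classes.

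Their accuracy guarantee presupposes the Gaussian model, and the user of a termination test does not know whether that model holds. In deterministic optimization this difficulty is resolved by certificates. A duality gap closes quickly on favorable instances, and it is correct on all instances. We call a test \emph{reliable} if it is correct in the same sense: on no distribution is it likely to stop at a classifier that is more than $\eps$ worse than the best linear one. A reliable test may run forever on difficult data. The question is how it fares on easy data:
\begin{center}
How soon can an inexpensive and reliable test terminate SGD when the two classes are in fact Gaussian?
\end{center}

\paragraph{Our contributions.} Let the classes be $N(\pm\bmu,\sigma^2I_d)$, let $\varphi$ be the standard normal density, and put
\begin{equation}\label{eq:kappa}
s:=\frac{\norm{\bmu}}{\sigma},\qquad \kappa:=\frac{\varphi(s)}{s\,\eps}.
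\end{equation}
Fix $\gamma\in(0,1)$ and let $d$ be large. For $1/d\le\eps\le s/50$, and for $\kappa$ between a large multiple of $1/\gamma$ and $d^{\gamma/40}$, we prove the following.
\begin{enumerate}
\item Every reliable one-pass procedure with at most $d^{2-\gamma}$ bits of memory needs $d^{\Omega(\gamma\kappa)}$ examples to stop (Theorem~\ref{thm:lower}). The procedure may use any loss, any step-sizes, or any method other than SGD, and it may spend unlimited computation on each example. The bound holds even if the density of the data is promised to be within one percent of a known Gaussian mixture.
\item There is a reliable test that stores $O(d)$ numbers and terminates logistic SGD, run with a suitably small constant step-size, after $d^{O(\kappa)}$ iterations (Theorem~\ref{thm:upper}). It knows neither $\bmu$ nor $\sigma$.
\end{enumerate}
For fixed $s$, SGD has found an $\eps$-optimal classifier after $O(d/\eps^4)$ iterations (Lemma~\ref{lem:sgd}). By the first result, no reliable test with this memory stops in time polynomial in $d$ and $1/\eps$. Some bound on the memory is necessary. A procedure that stores $O(d/\eps^2)$ examples, that is, $O(d^2/\eps^2)$ numbers, can minimize the empirical error by exhaustive search, and this is reliable by VC theory \citep{SSBD}.

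The main step is a lower bound for detecting a hidden direction along which a Gaussian has been perturbed by a small constant relative amount, with $k$ moments left unchanged (Theorem~\ref{thm:hidden}). It applies to constant $k$ and nearly quadratic memory. It also gives a lower bound of $d^{\Omega(\gamma/\eps^2)}$ examples for one-pass agnostic learning of halfspaces under Gaussian inputs with $d^{2-\gamma}$ bits, for each small fixed $\eps$ (Corollary~\ref{cor:agnostic}).

\paragraph{Related works.} Convergence diagnostics for constant step-size SGD \citep{Chee,Pesme,LiXie} try to detect the stationary phase. \citet{AJ} certify the gap in a convex objective when a bound on the distance to a minimizer is known; see also \citet{ALBJ}. For Gaussian mixtures, \citet{Buna} prove minimax optimal accuracy for gradient descent stopped at an oracle time. These works do not certify the probability of misclassification without a model.

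Reliability is the soundness requirement of \emph{testable learning} \citep{RV}, in the form of \citet{Goel}, where the labels are tested as well as the inputs. The latter authors give a polynomial-time tester for Massart noise under Gaussian inputs, and a superpolynomial computational lower bound for purely random labels. Gaussian classes fall under neither case. Our test borrows from this literature the idea of checking moments \citep{GKK}, and of doing so in strips parallel to the decision boundary \citep{Goel}. What we add to it is the sharp order $\kappa$.

Hidden directions with matching moments were used by \citet{DKS} to prove statistical query lower bounds, and periodic perturbations by \citet{CLWE} to prove cryptographic ones. Agnostic learning of halfspaces under Gaussian inputs is known to be hard in both senses \citep{DKPZ,DKR}. Our hard distributions combine the two constructions. Unconditional tradeoffs between quadratic memory and sample size originate with \citet{Raz}; see \citet{GRT} for an extractor-based framework and \citet{SSV} for regression. \citet{DH} bound the product of memory, passes and sample size for hidden directions whose signal strength vanishes with the dimension. Here the strength is constant, and we know of no earlier bound of the form $d^{\Omega(k)}$ with superlinear memory in that regime. Our proof starts from a decomposition of branching programs used by \citet{FK}.

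\section{Background and preliminaries}
Vectors are bold, and $\norm{\cdot}$ is the Euclidean norm or the operator norm. The transpose of a complex matrix is taken without conjugation. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\paragraph{Normal distributions.} We write $\psi$ for a standard normal variable, $\Phi$ for its distribution function, and $\bpsi$ for a standard normal vector. For $s>0$, $\lambda<1/2$ and $\bpsi\in\R^m$,
\begin{equation}\label{eq:facts}
\Phi(-s)\le\varphi(s)\min\{\tfrac1s,\tfrac32\},\qquad 2\Phi(-s)\le e^{-s^2/2},\qquad \bE\, e^{\lambda\norm{\bpsi}^2}=(1-2\lambda)^{-m/2}.
\end{equation}
A complex polynomial $p$ of degree at most $k$ satisfies $\bE|p(\psi)|^4\le9^k(\bE|p(\psi)|^2)^2$ by hypercontractivity \citep{OD}. H\"older's inequality then gives
\begin{equation}\label{eq:hyper}
\big(\bE|p(\psi)|^2\big)^{1/2}\le 3^k\,\bE|p(\psi)|.
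\end{equation}

\paragraph{Random matrices.} Let $Z$ have at most $q\le n$ rows and $n$ columns, with independent $N(0,1/n)$ entries. By \citet{DS}, for $\lambda>0$,
\begin{equation}\label{eq:sing}
\bP\big(\text{all singular values of $Z$ are within $\sqrt{q/n}+\lambda$ of $1$}\big)\ge1-2e^{-n\lambda^2/2}.
\end{equation}
The unit sphere of $\R^j$ has a $\frac14$-net with at most $9^j$ points, and every $j\times j$ matrix $D$ satisfies $\norm{D}\le2\max|\ba^TD\ba'|$, the maximum being over $\ba,\ba'$ in the net \citep{Ver}.

\paragraph{Esseen's inequality.} Let $F,G$ be distribution functions with characteristic functions $\hat F,\hat G$, and suppose that $G$ has a density bounded by $1$. For every $\Lambda>0$ \citep[Chapter 5]{Petrov},
\begin{equation}\label{eq:esseen}
\sup_v|F(v)-G(v)|\le C\int_{-\Lambda}^{\Lambda}\frac{|\hat F(\lambda)-\hat G(\lambda)|}{|\lambda|}\,d\lambda+\frac C\Lambda .
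\end{equation}

\paragraph{Streaming procedures and stopping times.} A \emph{streaming procedure with $M$ bits} reads i.i.d.\ examples $\bxi_1,\bxi_2,\ldots$ and maintains a state $S_t=\Psi_t(S_{t-1},\bxi_t)\in\{0,1\}^M$. The maps $\Psi_t$ are arbitrary measurable functions. The whole procedure may depend on a random seed that is independent of the data and is not counted as memory. Some states are terminal. These are absorbing, and each carries a classifier. We write $T\le\infty$ for the time at which a terminal state is reached and $\hat\btheta$ for its classifier. A finite-precision implementation of one-pass SGD, together with its termination test, is a procedure of this kind.

\section{Stopping criterion for stochastic gradient descent}
Following \citet{BPV}, we use homogeneous classifiers and signed examples $\bxi:=(2y-1)\bzeta$, whose distribution is denoted by $\cP_*$. Throughout, $d\ge2$ and $\eps,\delta\in(0,\frac12]$. For the logistic loss and a constant step-size $\alpha$, SGD and its average are
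\begin{equation}\label{eq:sgd}
\btheta_0=\bm0,\qquad \btheta_t=\btheta_{t-1}+\frac{\alpha\,\bxi_t}{1+\exp(\bxi_t^T\btheta_{t-1})},\qquad \bar\btheta_t=\frac1t\sum_{m=0}^{t-1}\btheta_m .
\end{equation}

\subsection{Stopping criterion}
\paragraph{Optimal classifiers and reliable tests.} Put $\err(\btheta):=\bP(\bxi^T\btheta\le0)$ and $\opt:=\inf_{\btheta}\err(\btheta)$. A procedure is \emph{$(\eps,\delta)$-reliable} if, for every distribution of $\bxi$,
\begin{equation}\label{eq:reliable}
\bP\big(T<\infty\ \text{ and }\ \err(\hat\btheta)>\opt+\eps\big)\le\delta .
\end{equation}
We measure the running time of such a procedure on the model of \citet{BPV}.

\begin{assumption}\label{as:gauss}
The classes are $N(\pm\bmu,\sigma^2I_d)$ with $\bmu\ne\bm0$ and equal probabilities, so that $\cP_*=N(\bmu,\sigma^2I_d)$.
\end{assumption}

In this model $\opt=\Phi(-s)$. The label is a fair coin independent of $\bxi$, and we keep it so in the perturbed models used for Theorem~\ref{thm:lower}. The labels can then be viewed as part of the seed, so nothing is gained by reading $(\bzeta,y)$ instead of $\bxi$. Let $\tilde\alpha:=\alpha(\norm{\bmu}^2+d\sigma^2)$ be the scale-free step-size. The following standard estimate says that SGD becomes accurate early.

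\begin{lemma}\label{lem:sgd}
Let Assumption~\ref{as:gauss} hold with $s\ge\eps$. If $\tilde\alpha\le c\eps^2$ and $t\ge Cs^2(s^2+d)/(\tilde\alpha\eps^2)$, then $\err(\bar\btheta_t)\le\opt+\eps/8$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
The logistic model with parameter $\btheta^*=2\bmu/\sigma^2$ is the true law of $y$ given $\bzeta$. Summing the one-step inequality for SGD \citep[Lemma 6]{BPV} and using convexity,
\begin{equation}\label{eq:regret}
\bE f(\bar\btheta_t)-f(\btheta^*)\le\frac{\norm{\btheta^*}^2}{2\alpha t}+\frac{\tilde\alpha}2=\frac{2s^2(s^2+d)}{\tilde\alpha t}+\frac{\tilde\alpha}{2}.
\end{equation}
By Markov's inequality, $f(\bar\btheta_t)-f(\btheta^*)\le\eps^2/128$ with probability at least $0.99$. This difference is the mean Kullback--Leibler divergence between the true and the predicted law of $y$. By Pinsker's inequality the two conditional probabilities differ by at most $\eps/16$ on average, and the excess probability of misclassification is at most twice that. Since $\frac12-\Phi(-s)>\eps/8$, we have $\bar\btheta_t\neq\bm0$ on this event, so ties play no role.
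\end{proof}

\paragraph{Termination test.} Our test resembles a duality gap. It compares the measured error of the current classifier with a certified lower bound on $\opt$. It proceeds in rounds $k=2,4,6,\ldots$, with parameters
\[
L:=\lceil Adk/\eps\rceil,\qquad B:=\lceil L^{20k}\log(1/\delta)\rceil,
\]
where $A$ is a large universal constant. A \emph{bin} is an interval $(m/L,(m+1)/L]\subset[-L,L]$ with $m$ an integer. For a bin $I$, a multi-index $\ba$ with $|\ba|\le k+2$, and $(z,\bx)\in\R\times\R^{d-1}$, define
\[
\chi_{I,\ba}(z,\bx):=\bx^{\ba}\,1_{\{z\in I,\ \norm{\bx}_\infty\le L\}},\qquad \chi^*_{I,\ba}(s):=\bP(s+\psi\in I)\,\bE[\bpsi^{\ba}].
\]
Algorithm~\ref{alg:test} checks these moments one at a time, so it never holds more than $O(d)$ numbers. In round $k$ it performs $O(d+k)$ operations per example, apart from a few evaluations of $\varphi$ and $\Phi$ per batch.

\begin{algorithm}[ht]
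Run SGD \eqref{eq:sgd} on all examples. In parallel, for $k=2,4,6,\ldots$:
\begin{enumerate}
\item From the next $B$ examples compute the mean $\hat\bmu$ and the mean variance per coordinate $\hat\sigma^2$. If either vanishes, use $\hat\bmu=\bm e_1$ and $\hat\sigma=1$. Put $\hat s=\norm{\hat\bmu}/\hat\sigma$.
\item Let $H$ be a Householder reflection with $H\hat\bmu=\norm{\hat\bmu}\bm e_1$, and write $H\bxi/\hat\sigma=(z,\bx)$.
\item For each pair $(I,\ba)$ in turn, average $\chi_{I,\ba}(z,\bx)$ over the next $B$ examples. Record a failure if the average differs from $\chi^*_{I,\ba}(\hat s)$ by more than $L^{-6k}$.
\item Let $\hat\btheta$ be the current value of $\bar\btheta_t$, and let $\widehat{\err}$ be its error rate on the next $B$ examples.
\item Terminate with $\hat\btheta$ if this round had no failure and $\widehat{\err}\le\Phi(-\hat s)-A\varphi(\hat s)/(\hat s k)+\eps/2$.
\end{enumerate}
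\caption{SGD with a reliable termination test}\label{alg:test}
\end{algorithm}

\section{Analysis of stopping criterion}
We first state the results. Recall $s$ and $\kappa$ from \eqref{eq:kappa}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in(0,1)$ and $d\ge d_0(\gamma)$. Let Assumption~\ref{as:gauss} hold with
\[
1/d\le\eps\le s/50\qquad\text{and}\qquad C/\gamma\le\kappa\le d^{\gamma/40}.
\]
Then every $(\eps,\delta)$-reliable streaming procedure with at most $d^{2-\gamma}$ bits satisfies
\[
\bP\big(T\le d^{\,c\gamma\kappa}\big)\le\delta+d^{-c\gamma}.
\]
This remains true if \eqref{eq:reliable} is required only for distributions whose density lies between $0.99$ and $1.01$ times that of $\cP_*$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg:test} is $(\eps,\delta)$-reliable for every step-size. If Assumption~\ref{as:gauss} holds with $1/d\le\eps\le s\le d$, and $d^{-10}\le\tilde\alpha\le c\eps^2$, then
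\[
\bP\big(T\le d^{\,C(1+\kappa)}\log(1/\delta)\big)\ge0.9 .
\]
If moreover $1/d\le\sigma\le d$ and $\delta$ is fixed, both conclusions hold for a rounded version that uses $O((1+\kappa)\,d\log d)$ bits.
\end{theorem}

In the range of Theorem~\ref{thm:lower} we have $s\le d$. Hence for fixed $\gamma\le1/2$ and $\delta$, and for $1/d\le\sigma\le d$, the best possible stopping time with $d^{2-\gamma}$ bits is $d^{\Theta(\kappa)}$. For $s\le1$ the exponent is of order $\sigma/(\eps\norm{\bmu})$. For $s\ge1$ it is of order $\opt/\eps$, so it is governed by the \emph{relative} accuracy that is to be certified.

To prove Theorem~\ref{thm:lower} we exhibit distributions that have a better classifier than the Gaussian, but that cannot be told apart from it. Fix an integer $k\ge4$ and put $\varsigma^2:=1+1/k$. Let $\cP_0$ be the law of $(z,\bx)$, where $\bx\sim N(\bm0,I_n)$ and $z$ is any random variable independent of $\bx$. Let $h_0$ be a measurable real function such that
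\begin{equation}\label{eq:profile}
|h_0|\le10^{-3}\qquad\text{and}\qquad \bE\big[h_0(z,\varsigma\psi)\,\psi^m\big]=0\quad\text{for each fixed $z$ and all $0\le m<k$}.
\end{equation}
Put $h(z,v):=\bE\,h_0(z,v+\psi/\sqrt k)$. For $\bu\in\R^n$ define $\cP_{\bu}$ by
\begin{equation}\label{eq:Pu}
\frac{d\cP_{\bu}}{d\cP_0}(z,\bx)=\frac{1+h(z,\bu^T\bx)}{1+\bar h_{\bu}},\qquad \bar h_{\bu}:=\bE_0\,h(z,\bu^T\bx).
\end{equation}
We write $\bP_0,\bE_0$ and $\bP_{\bu}$ for i.i.d.\ sampling from $\cP_0$ and $\cP_{\bu}$.

\begin{theorem}[Hidden direction]\label{thm:hidden}
Let $\gamma\in(0,1)$, $n\ge n_0(\gamma)$ and $4\le k\le n^{\gamma/18}$, and let $h_0$ satisfy \eqref{eq:profile}. Consider a streaming procedure with $M\le n^{2-\gamma}$ bits that reads $N\le n^{\gamma k/36}$ examples and then accepts or rejects according to its state. There is a $\bu$ with $\frac12\le\norm{\bu}^2\le2$ and $|\bar h_{\bu}|\le e^{-k}$ such that
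\[
\big|\bP_{\bu}(\mathrm{accept})-\bP_0(\mathrm{accept})\big|\le Cn^{-\gamma/9}.
\]
\end{theorem}

\begin{corollary}[Agnostic learning]\label{cor:agnostic}
Let $\gamma\in(0,1)$, $d\ge d_0(\gamma)$ and $d^{-\gamma/80}\le\eps\le c\sqrt\gamma$. Consider a streaming procedure with at most $d^{2-\gamma}$ bits that reads $N$ pairs $(\bzeta,y)$, and whose final state determines a classifier, not necessarily linear. Suppose that whenever $\bzeta\sim N(\bm0,I_d)$, however the labels are distributed, this classifier has error at most $\opt+\eps$ with probability at least $2/3$. Then $N\ge d^{\,c\gamma/\eps^2}$.
\end{corollary}

\subsection{Hidden direction, proof of Theorem~\ref{thm:hidden}}
We draw $\bu\sim N(\bm0,I_n/n)$ and expand the likelihood ratio into products over sets of examples. Small sets are harmless because the moments match. Large sets reduce to sets of one size $j$, since the past reaches the future only through the state. To control sets of size $j$ we compare two independent streams that lead to the same state. Two such streams can be strongly correlated only along a subspace of dimension much smaller than $j$, and so small a subspace cannot make up for $j$ factors of size $10^{-3}$.

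Put
\[
\rho:=n^{-\gamma/9},\qquad q:=\lfloor\rho^3n\rfloor,\qquad j:=\lfloor\rho^5n\rfloor,\qquad r:=\lfloor\rho^6n\rfloor,\qquad \vartheta:=N(60\rho)^{k/2}.
\]
The hypotheses read $k\le\rho^{-1/2}$, $M\le\rho^9n^2$ and $N\le\rho^{-k/4}$. In particular $\log N=o(1/\rho)$ as $n\to\infty$. We take $n$ so large that
\begin{equation}\label{eq:param}
k\rho\le\tfrac1{100},\qquad \vartheta\le3600\rho\le\tfrac12,\qquad 2j\le q,\qquad j\log N\le\tfrac58\rho q,\qquad (5k)^r\le2^j .
\end{equation}

Let $X=(z_t,\bx_t)_{t\le N}$ be a stream and $Z$ the matrix with rows $\bx_t^T/\sqrt n$. For a set $J$ of indices, let $Z_J$ be the corresponding rows and put $h_J:=\prod_{t\in J}h(z_t,\bu^T\bx_t)$. Primes refer to a second stream $X'$. Define
\[
K_m(X,X'):=\sum_{|J|=|J'|=m}\big|\bE_{\bu}[h_J\,h'_{J'}]\big|\ \le\ N^{2m}.
\]
Call a matrix $Z$ \emph{regular} if $\norm{Z_JZ_J^T-I}\le\rho$ whenever $|J|\le q$. Say that a subspace $W\subset\R^n$, with orthogonal projection $P$, \emph{decouples} $Z$ and $Z'$ if $\norm{Z_J(I-P)Z_{J'}'^T}\le\rho$ whenever $|J|,|J'|\le j$.

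\begin{lemma}[Decoupling]\label{lem:decouple}
Let $X,X'$ be independent streams from $\cP_0$.
\begin{enumerate}
\item With probability at least $1-e^{-c\rho^2n}$, both $Z$ and $Z'$ are regular and $W=\{\bm0\}$ decouples them.
\item The probability that $Z$ is regular and no subspace of dimension at most $2r$ decouples $Z$ and $Z'$ is at most $e^{-c\rho^8n^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stack $Z$ on $Z'$ and apply \eqref{eq:sing} with $\lambda=\rho/4$ to each set of at most $q$ rows. There are at most $(2N+1)^q=e^{o(\rho^2n)}$ such sets. So the stacked matrix is regular with probability at least $1-e^{-c\rho^2n}$, and since $2j\le q$ this gives the first claim.

For the second we may assume $N\ge j$, since appending rows only enlarges the event that no such subspace exists, and the argument below uses regularity only for sets of at most $j$ rows; if $N<j$, the same argument applies with $N$ in place of $j$. Let $\mathcal N\subset\R^N$ be the union, over $|J|=j$, of $\frac14$-nets of the unit vectors supported on $J$, so that $|\mathcal N|\le(9N)^j$. Start from $W_0=\{\bm0\}$, and write $P_m$ for the projection onto $W_m$. If $W_{m-1}$ does not decouple, there are $\ba_m,\ba'_m\in\mathcal N$ with
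\begin{equation}\label{eq:greedy}
\big|(Z^T\ba_m)^T(I-P_{m-1})Z'^T\ba'_m\big|>\rho/2 .
\end{equation}
Let $W_m$ be the span of $W_{m-1}$, $Z^T\ba_m$ and $Z'^T\ba'_m$. If no subspace of dimension at most $2r$ decouples, this continues for $r$ steps.

Now fix a regular $Z$ and a deterministic sequence $(\ba_m,\ba_m')_{m\le r}$. Let $\ba^\perp$ be the component of $\ba'_m$ orthogonal to $\ba'_1,\ldots,\ba'_{m-1}$. Then $Z'^T(\ba'_m-\ba^\perp)\in W_{m-1}$, while $Z'^T\ba^\perp\sim N(\bm0,\norm{\ba^\perp}^2I_n/n)$ is independent of $Z'^T\ba'_1,\ldots,Z'^T\ba'_{m-1}$. Given these vectors, the inner product in \eqref{eq:greedy} is a centered Gaussian with variance at most $\norm{Z^T\ba_m}^2/n\le2/n$. Hence \eqref{eq:greedy} has conditional probability at most $2e^{-\rho^2n/16}$. A union bound over the sequences gives $\big((9N)^{2j}\cdot2e^{-\rho^2n/16}\big)^r\le e^{-c\rho^8n^2}$.
\end{proof}

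To evaluate $\bE_{\bu}[h_Jh'_{J'}]$ we trade correlations for complex shifts. Define the entire function
\[
\beta_z(w):=\int_{\R} h_0(z,v)\,\varsigma^{-1}\varphi\big((v-w)/\varsigma\big)\,dv,\qquad w\in\mathbb C,
\]
and the weight $b(w):=\min\big\{1,\max\{6|w|^2/k,\,60\rho\}\big\}^{k/2}$.

\begin{lemma}[Complex shifts]\label{lem:shift}
\leavevmode
\begin{enumerate}
\item Let $\bm v\sim N(\bm0,\Gamma)$ in $\R^m$. Suppose that $\Gamma=I+GG^T$ for a complex matrix $G$ such that $\bE\exp\big(\norm{\im G\bpsi}^2/(2\varsigma^2)\big)<\infty$. Then for all $z_1,\ldots,z_m$,
\[
\bE\prod_{t=1}^mh(z_t,v_t)=\bE\prod_{t=1}^m\beta_{z_t}\big((G\bpsi)_t\big).
\]
\item For all $z$ and all $w,\eta\in\mathbb C$,
\[
|\beta_z(w+\eta)|\le10^{-3}\,b(w)\exp\left(\frac{|\eta|^2}{20\rho}+\frac{(\im(w+\eta))^2}{2\varsigma^2}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi$ be the density of $N(\bm0,\varsigma^2I_m)$, extended to complex arguments. For $\bw\in\mathbb C^m$,
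\begin{equation}\label{eq:L1}
\int_{\R^m}|\phi(\bm v-\bw)|\,d\bm v=e^{\norm{\im\bw}^2/(2\varsigma^2)},\qquad \int_{\R^m}e^{\ii\bm\lambda^T\bm v}\phi(\bm v-\bw)\,d\bm v=e^{\ii\bm\lambda^T\bw-\varsigma^2\norm{\bm\lambda}^2/2}.
\end{equation}
By Fubini's theorem, $\bm v\mapsto\bE\,\phi(\bm v-G\bpsi)$ is integrable, with Fourier transform $\exp\big(-\frac12\bm\lambda^T(\varsigma^2I+GG^T)\bm\lambda\big)$. It is therefore the density of $N(\bm0,\Gamma+I/k)$. Integrating $\prod_th_0(z_t,v_t)$ against it gives both sides of the first claim.

By \eqref{eq:L1}, $|\beta_z(w)|\le10^{-3}e^{(\im w)^2/(2\varsigma^2)}$. By \eqref{eq:profile}, $\beta_z$ has a zero of order at least $k$ at the origin. The Schwarz lemma on the disc $|w|\le\sqrt k$ gives $|\beta_z(w)|\le10^{-3}(e|w|^2/k)^{k/2}$ there. Thus, for all $w$,
\[
|\beta_z(w)|\le10^{-3}\min\{1,e|w|^2/k\}^{k/2}\,e^{(\im w)^2/(2\varsigma^2)}.
\]
With $\Delta:=\max\{|w|^2,10k\rho\}$ we have $e|w+\eta|^2\le6\Delta(1+|\eta|^2/\Delta)\le6\Delta\, e^{|\eta|^2/(10k\rho)}$. The second claim follows.
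\end{proof}

\begin{proposition}[Bound on $K_m$]\label{prp:kernel}
Let $Z,Z'$ be regular and decoupled by $W$. If $W=\{\bm0\}$, then $K_m\le\vartheta^{2m}$ for $1\le m\le j$. If $\dim W\le2r$, then $K_j\le4^{-j}$.
\end{proposition}
\begin{proof}
Fix $J,J'$ of size $m\le j$. The $2m$ variables $\bu^T\bx_t$ ($t\in J$) and $\bu^T\bx'_t$ ($t\in J'$) are jointly Gaussian, with covariance
\[
\Gamma=I+\begin{pmatrix}0&Z_JPZ_{J'}'^T\\ Z'_{J'}PZ_J^T&0\end{pmatrix}+D,\qquad\text{where }\norm{D}\le2\rho
\]
by regularity and decoupling. Let $\bp_1,\bp_2$ be standard Gaussian vectors in $W$ and $\bpsi$ one in $\R^{2m}$, all independent. Put $\bp:=(\bp_1+\ii\bp_2)/\sqrt2$, so that $\bE\,\bp\bp^T=0$ and $\bE\,\bp\bar\bp^T=P$. Let $D^{1/2}$ be the complex symmetric square root of $D$ obtained from its spectral decomposition, and define
\[
\bw:=(Z_J\bp,\ Z'_{J'}\bar\bp),\qquad \bm\eta:=D^{1/2}\bpsi .
\]
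Then $\bE(\bw+\bm\eta)(\bw+\bm\eta)^T=\Gamma-I$. Also $\norm{\bm\eta}^2\le2\rho\norm{\bpsi}^2$ and $\norm{\im\bw}^2\le(1+\rho)\norm{\bp_2}^2$. Since $k\rho\le1/100$ and $k\ge4$,
\[
\frac{\norm{\im(\bw+\bm\eta)}^2}{2\varsigma^2}\le\frac{(1+\frac1{4k})\norm{\im\bw}^2+(1+4k)\norm{\bm\eta}^2}{2(1+\frac1k)}\le\frac12\Big(1-\frac1{2k}\Big)\norm{\bp_2}^2+\frac{\norm{\bpsi}^2}{20}.
\]
So the first part of Lemma~\ref{lem:shift} applies to the shift $\bw+\bm\eta$. We bound each factor by the second part, and integrate out $\bpsi$ using $\bE\exp\big((\frac1{10}+\frac1{20})\norm{\bpsi}^2\big)\le2^m$. With $b_t:=b((Z\bp)_t)$ and $b'_t:=b((Z'\bar\bp)_t)$, this yields
\[
\big|\bE_{\bu}[h_Jh'_{J'}]\big|\le(2\cdot10^{-6})^m\,\bE\Big[e^{\frac12(1-\frac1{2k})\norm{\bp_2}^2}\prod_{t\in J}b_t\prod_{t\in J'}b'_t\Big].
\]
The weights $b_t,b_t'$ do not depend on $J,J'$. Summing over these sets, we obtain
\begin{equation}\label{eq:Km}
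K_m\le(2\cdot10^{-6})^m\,\bE\left[e^{\frac12(1-\frac1{2k})\norm{\bp_2}^2}\,\frac{(\sum_tb_t)^m}{m!}\,\frac{(\sum_tb'_t)^m}{m!}\right].
\end{equation}
If $W=\{\bm0\}$, then $\bp=\bm0$ and both sums equal $\vartheta$. This proves the first claim.

For the second claim we show that
\begin{equation}\label{eq:heavy}
\frac{(\sum_tb_t)^j}{j!}\le2\cdot96^j\,e^{\norm{\bp}^2/(8k)} .
\end{equation}
If $\norm{\bp}^2>5k\rho q$, then by \eqref{eq:param} the left side is at most $N^j\le e^{\norm{\bp}^2/(8k)}$. Suppose that $\norm{\bp}^2\le5k\rho q$, and call $t$ \emph{heavy} if $|(Z\bp)_t|^2>10k\rho$. By regularity, the sum of $|(Z\bp)_t|^2$ over any set of at most $q$ indices is at most $2\norm{\bp}^2\le10k\rho q$. So fewer than $q$ indices are heavy. A heavy index has $b_t\le6|(Z\bp)_t|^2/k$, and any other has $b_t=(60\rho)^{k/2}$. Hence $\sum_tb_t\le\vartheta+12\norm{\bp}^2/k$, and \eqref{eq:heavy} follows from $x^j/j!\le96^je^{x/96}$.

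The same bound holds for $b'_t$. Insert both in \eqref{eq:Km}, and use $\norm{\bp}^2=(\norm{\bp_1}^2+\norm{\bp_2}^2)/2$ together with \eqref{eq:facts} and \eqref{eq:param}:
\[
K_j\le4\,(2\cdot10^{-6}\cdot96^2)^j\left(\frac{4k}{1-\frac1{4k}}\right)^{\dim W/2}\le4\,(0.02)^j(5k)^r\le4\,(0.04)^j\le4^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $U:=\{\bu:|\norm{\bu}^2-1|\le\rho\}$. By \eqref{eq:sing}, $U$ has probability at least $1/2$. For $\bu\in U$, apply Lemma~\ref{lem:shift} in one variable, with $w=0$ and $\eta=(\norm{\bu}^2-1)^{1/2}\psi$. It gives $|\bar h_{\bu}|\le(60\rho)^{k/2}\le e^{-k}$, so that $N|\bar h_{\bu}|\le\vartheta\le1/2$. It thus suffices to show that
\begin{equation}\label{eq:goal}
\bE_{\bu}\Big[1_U\,\big|\bP_{\bu}(\text{accept})-\bP_0(\text{accept})\big|\Big]\le C\rho .
\end{equation}
By convexity of the absolute value we may fix the seed. Let $\acc(X)$ be the indicator of acceptance and write $h_t:=h_{\{t\}}$. For $\bu\in U$, the probability $\bP_{\bu}(\text{accept})$ differs from $\bE_0[\acc\prod_t(1+h_t)]$ by at most $C\vartheta$. Expand the product, and group the sets with at least $j$ elements according to their $j$th smallest element:
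\begin{equation}\label{eq:expand}
\prod_{t=1}^N(1+h_t)=1+\sum_{m=1}^{j-1}\sum_{|J|=m}h_J+\sum_{t=1}^NR_t\prod_{t'>t}(1+h_{t'}),\qquad R_t:=\sum_{|J|=j,\ \max J=t}h_J .
\end{equation}
The term $1$ contributes $\bP_0(\text{accept})$. For the other terms we use the following consequence of the Cauchy--Schwarz inequality. If $\mathcal A$ is a set of streams and $\mathcal J$ is a family of sets of size $m$, then
\begin{equation}\label{eq:replica}
\bE_{\bu}\Big|\bE_0\Big[1_{\mathcal A}\sum_{J\in\mathcal J}h_J\Big]\Big|\le\Big(\bE_0\big[1_{\mathcal A}(X)1_{\mathcal A}(X')K_m(X,X')\big]\Big)^{1/2},
\end{equation}
where $X$ and $X'$ are independent.

\textbf{Small sets.} Take $\mathcal A=\{\acc=1\}$. By the first parts of Lemma~\ref{lem:decouple} and Proposition~\ref{prp:kernel}, the sets of size $m<j$ contribute at most $\vartheta^m+N^je^{-c\rho^2n}$ to \eqref{eq:goal}.

\textbf{Large sets.} The variable $R_t$ depends only on the first $t$ examples. Given these, the conditional expectation of $\acc\prod_{t'>t}(1+h_{t'})$ is a function of $S_t$ and $\bu$ alone. For $\bu\in U$ it lies between $0$ and $(1+|\bar h_{\bu}|)^N\le2$. So the $t$th term of \eqref{eq:expand} contributes at most
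\[
2\sum_{S\in\{0,1\}^M}\bE_{\bu}\big|\bE_0[R_t1_{\{S_t=S\}}]\big|\le2N^je^{-c\rho^2n}+2\sum_{S}\bE_{\bu}\big|\bE_0[R_t1_{\mathcal A_S}]\big|,
\]
where $\mathcal A_S:=\{S_t=S\text{ and }Z\text{ is regular}\}$. By \eqref{eq:replica} and the second parts of Lemma~\ref{lem:decouple} and Proposition~\ref{prp:kernel},
\[
\bE_{\bu}\big|\bE_0[R_t1_{\mathcal A_S}]\big|\le\Big(4^{-j}\,\bP_0(\mathcal A_S)^2+N^{2j}e^{-c\rho^8n^2}\Big)^{1/2}\le2^{-j}\,\bP_0(\mathcal A_S)+N^je^{-c\rho^8n^2/2}.
\]
The events $\mathcal A_S$ are disjoint, and there are $2^M$ of them. Altogether, the left side of \eqref{eq:goal} is at most
\[
C\vartheta+(j+2N)N^je^{-c\rho^2n}+2N\,2^{-j}+2N\,2^MN^je^{-c\rho^8n^2}.
\]
We have $\vartheta\le3600\rho$, $j\log N=o(\rho^2n)$, $\log N=o(j)$ and $M=o(\rho^8n^2)$. Moreover $j$ and $\rho^2n$ grow at least like $n^{4/9}$. The last three terms are therefore at most $\rho$ for large $n$, which proves \eqref{eq:goal}.
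\end{proof}

\subsection{Lower bound, proof of Theorem~\ref{thm:lower}}
The perturbation is a ripple parallel to a slightly tilted hyperplane. Tilting by $\tau$ increases the error by an amount of order $\tau^2$, while the ripple decreases it by an amount of order $\tau/\sqrt k$. We first make the ripple orthogonal to polynomials and then compute its effect.

\begin{lemma}\label{lem:ripple}
Let $\omega:=\sqrt{10k}$. There is a measurable $g:\R\to\mathbb C$ with $|g|\le e^{-k}$ such that $v\mapsto e^{\ii\omega v}-g(v)$ is orthogonal under $N(0,\varsigma^2)$ to all polynomials of degree less than $k$.
\end{lemma}
\begin{proof}
The squared moduli of the coefficients of $e^{\ii\omega\varsigma\psi}$ in the orthonormal Hermite basis are the probabilities of a Poisson variable $Y$ with mean $\omega^2\varsigma^2\ge10k$. We have $\bP(Y<k)\le2^k\,\bE\,2^{-Y}\le2^ke^{-5k}$. By \eqref{eq:hyper}, every polynomial $p$ of degree less than $k$ satisfies
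\[
\big|\bE[e^{\ii\omega\varsigma\psi}p(\varsigma\psi)]\big|\le2^{k/2}e^{-5k/2}3^k\,\bE|p(\varsigma\psi)|\le e^{-k}\,\bE|p(\varsigma\psi)|.
\]
By the Hahn--Banach theorem this functional extends to $L^1(N(0,\varsigma^2))$ with norm at most $e^{-k}$. Let $g$ represent the extension.
\end{proof}

\begin{lemma}\label{lem:sine}
If $V\sim N(s,1)$, $s\ge0$ and $\Omega\ge2s+6$, then $\bE[\sin(\Omega V)1_{\{V\le0\}}]\le-\varphi(s)/(2\Omega)$.
\end{lemma}
\begin{proof}
After two integrations by parts, the expectation equals $-\varphi(s)/\Omega-\Omega^{-2}\int_{-\infty}^0\sin(\Omega v)\varphi''(v-s)\,dv$. The last integral has modulus at most $\int_s^\infty(1+v^2)\varphi(v)\,dv=s\varphi(s)+2\Phi(-s)\le(s+3)\varphi(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An invertible linear change of variables affects neither the memory nor $\opt$. So let $\cP_*=\cP_0$ be the law of $(z,\bx)$ with $z\sim N(s,1)$ and $n=d-1$. Put
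\[
a:=\frac{e^{-5}}{2000},\qquad k:=\Big\lfloor\frac{a^2\kappa}{3000}\Big\rfloor,\qquad \tau:=\frac{a}{8s\omega},\qquad h_0(z,v):=\frac1{2000}\im\Big[e^{\ii\omega z/\tau}\big(e^{\ii\omega v}-g(v)\big)\Big].
\]
Since $\kappa\ge C/\gamma$, we may assume that $\gamma k$ exceeds any given universal constant, and that $k\ge a^2\kappa/6000$. We have $\tau\le1$. This is clear for $s\ge1$, and for $s\le1$ it follows from $\tau^2=a^2/(640s^2k)\le10\eps/(s\varphi(1))$ and $\eps\le s/50$. Also $\omega/\tau\ge\max\{12,4s\}\ge2s+6$. By Lemma~\ref{lem:ripple}, $h_0$ satisfies \eqref{eq:profile}, and
\begin{equation}\label{eq:sine}
\Big|h(z,v)-a\sin\Big(\frac\omega\tau(z+\tau v)\Big)\Big|\le e^{-k}.
\end{equation}
The density \eqref{eq:Pu} lies between $0.99$ and $1.01$.

\textbf{A better classifier.} Let $\frac12\le\norm{\bu}^2\le2$ and $|\bar h_{\bu}|\le e^{-k}$, and consider the classifier $(1,\tau\bu)$. Under $\cP_0$ its margin $z+\tau\bu^T\bx$ equals $\lambda V$, where $\lambda:=(1+\tau^2\norm{\bu}^2)^{1/2}\in[1,2]$, $V\sim N(s',1)$ and $s':=s/\lambda$. Since $0\le s-s'\le s\tau^2$, we have $\Phi(-s')\le\Phi(-s)+\varphi(s')s\tau^2$. Apply Lemma~\ref{lem:sine} to $V$ with $\Omega=\lambda\omega/\tau$. The remainder in \eqref{eq:sine} and the normalization in \eqref{eq:Pu} together add at most $5e^{-k}\Phi(-s')\le10e^{-k}\varphi(s')/s$. Therefore, under $\cP_{\bu}$,
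\begin{equation}\label{eq:better}
\begin{aligned}
\opt&\le\Phi(-s)+\varphi(s')\Big(s\tau^2-\frac{a\tau}{4\omega}+\frac{10e^{-k}}s\Big)=\Phi(-s)-\frac{\varphi(s')}s\Big(\frac{a^2}{640k}-10e^{-k}\Big)\\
&\le\Phi(-s)-\frac{\varphi(s)}{s}\cdot\frac{a^2}{1000k}\le\Phi(-s)-3\eps .
\end{aligned}
\end{equation}

\textbf{From stopping to testing.} Run the given procedure for $N_0:=\lfloor d^{c\gamma\kappa}\rfloor$ steps. If it has not terminated, reject. Otherwise count the errors of $\hat\btheta$ on the next $d^3$ examples, and accept if the error rate is at least $\Phi(-s)-\eps$. By Chebyshev's inequality and $\eps\ge1/d$, this rate is within $\eps$ of $\err(\hat\btheta)$ except with probability $1/d$. Under $\cP_0$ every classifier has error at least $\Phi(-s)$, so
\[
\bP_0(\text{accept})\ge\bP_0(T\le N_0)-1/d .
\]
For every $\bu$ as above, \eqref{eq:reliable} and \eqref{eq:better} give $\bP_{\bu}(\text{accept})\le\delta+1/d$.

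The new procedure uses at most $n^{2-\gamma/2}$ bits. It reads $N_0+d^3\le n^{\gamma k/72}$ examples if $c$ is small enough, and $k\le n^{\gamma/36}$. Theorem~\ref{thm:hidden}, with $\gamma/2$ in place of $\gamma$, now gives $\bP_0(T\le N_0)\le\delta+2/d+Cn^{-\gamma/18}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Take $n=d$ and $\bx=\bzeta$, let $z=2y-1$ be uniform on $\{\pm1\}$ under $\cP_0$, and put $h_0(z,v):=\frac z{2000}\im[e^{\ii\omega v}-g(v)]$. Then $\bar h_{\bu}=0$, and $\bzeta\sim N(\bm0,I_d)$ under every $\cP_{\bu}$. Also $|h(z,v)-a\sin(\omega zv)|\le e^{-k}$. By Lemma~\ref{lem:sine} with $s=0$, for large $k$ and $\frac12\le\norm{\bu}^2\le2$ the classifier $\bu$ has error at most $\frac12-c/\sqrt k$ under $\cP_{\bu}$. This is at most $\frac12-3\eps$ when $k$ is the integer part of a small multiple of $\eps^{-2}$. Under $\cP_0$ every classifier has error at least $\frac12$. If $N<d^{c\gamma/\eps^2}$, the preceding reduction, with $T=N$ and $\delta=1/3$, gives $1\le\frac13+2/d+Cd^{-\gamma/18}$. This is false for large $d$.
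\end{proof}

\subsection{Upper bound, proof of Theorem~\ref{thm:upper}}
We show that the ripples above are the worst that can hide behind $k$ matching moments. The first lemma bounds the discrepancy of distribution functions by a quantity that is integrable in the threshold.

\begin{lemma}\label{lem:cdf}
Let $k\ge2$ be even, and let $\nu$ be a probability measure on $\R$ whose moments of orders up to $k+2$ are within $(4k)^{-k}$ of those of $N(0,1)$. Then its distribution function $F$ satisfies, for all $v$,
\[
|F(v)-\Phi(v)|\le\frac{C}{\sqrt k\,(1+v^2)} .
\]
\end{lemma}
\begin{proof}
Consider two pairs of probability measures: $\nu$ and $N(0,1)$, and the normalizations of $x^2\nu(dx)$ and $x^2\varphi(x)\,dx$. Since $\bE\psi^{k+2}\le(k+1)^{k/2}$, in each pair the moments up to order $k$ differ by at most $2^{-k}$. We have $\bE\psi^{k+2}=(k+1)\bE\psi^k$ and $\bE\psi^k/k!\le(e/k)^{k/2}$. By Taylor's theorem, the characteristic functions in each pair differ at $\lambda$ by at most
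\[
2^{-k}|\lambda|e^{|\lambda|}+3(k+1)(e\lambda^2/k)^{k/2}.
\]
By \eqref{eq:esseen} with $\Lambda=\sqrt k/4$, the distribution functions in each pair differ by at most $C/\sqrt k$. The first pair gives the claim for $|v|\le1$. The second shows that the signed measure $x^2(\nu(dx)-\varphi(x)\,dx)$ gives every interval a mass of modulus at most $C/\sqrt k$. For $v>1$, the function $x^{-2}1_{\{x>v\}}$ is a positive mixture of indicators of intervals with total weight $v^{-2}$. Integrating it against the signed measure gives the claim. The case $v<-1$ is symmetric.
\end{proof}

\begin{proposition}[Certificate]\label{prp:cert}
Let $s>0$, and let $(z,\bx)$ be any random vector in $\R^d$ such that $|\bE\chi_{I,\ba}-\chi^*_{I,\ba}(s)|\le2L^{-6k}$ for all pairs $(I,\ba)$ of round $k$. If $A$ is a large enough universal constant, then the distribution of $(z,\bx)$ satisfies
\[
\opt\ge\Phi(-s)-\frac{A\varphi(s)}{sk}-\frac3L .
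\]
\end{proposition}
\begin{proof}
Put $z_0:=\lceil\sqrt{2\log L}\rceil$. If $s>z_0$, then $\Phi(-s)\le1/L$ and there is nothing to prove. Otherwise every bin $I\subset[-z_0,z_0]$ has $\pi_I:=\bP(s+\psi\in I)\ge\varphi(2z_0)/L\ge L^{-6}$, because $L\ge A$ is large. We use only these bins.

The function $\err$ is scale-invariant and upper semicontinuous. So it suffices to bound it at $\btheta=(\lambda,\tau\bu)$ with $\norm{\bu}=1$, $\tau>0$ and $\lambda^2+\tau^2=1$. Let $\mathcal B_I:=\{z\in I,\norm{\bx}_\infty\le L\}$, and let $F_I$ be the distribution function of $\bu^T\bx$ given $\mathcal B_I$. The case $\ba=\bm0$ shows that $\bP(\mathcal B_I)\ge(1-1/L)\pi_I$. For $m\le k+2$, expand $(\bu^T\bx)^m$ into monomials, whose coefficients have total modulus $\norm{\bu}_1^m\le d^{m/2}$. The $m$th moment of $F_I$ then differs from $\bE\psi^m$ by at most
\[
2L^{-6k}\big(d^{m/2}+\bE\psi^m\big)/\bP(\mathcal B_I)\le8L^{-2k}\le(4k)^{-k}.
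\]
Hence Lemma~\ref{lem:cdf} applies to $F_I$.

Define the weight
\[
\varrho(x):=\varphi(s)e^{-x^2/2}\cdot\begin{cases}e^{sx},&x\le0,\\ e^{-sx/2},&x>0.\end{cases}
\]
It satisfies $\varrho(x)\le\varphi(x-s)$, with equality for $x\le0$. By \eqref{eq:facts} its mass outside $[-z_0,z_0]$ is at most $1/L$. Put $v(x):=-(\lambda x+1/L)/\tau$. If $x,z\in I$ and $\bu^T\bx\le v(x)$, then $\lambda z+\tau\bu^T\bx\le0$. Therefore
\begin{equation}\label{eq:cert}
\begin{aligned}
\err(\btheta)&\ge\Big(1-\frac1L\Big)\sum_I\int_I\varrho(x)F_I(v(x))\,dx\\
&\ge\int_{\R}\varrho(x)\,\Phi(-\lambda x/\tau)\,dx-\frac C{\sqrt k}\int_{\R}\frac{\varrho(x)\,dx}{1+v(x)^2}-\frac3L .
\end{aligned}
\end{equation}
One loss of $1/L$ comes from the prefactor and one from the tails of $\varrho$. The third comes from replacing $v(x)$ by $-\lambda x/\tau$. That costs at most the probability that a normal variable of unit variance falls in an interval of length $1/L$.

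Let $w:=\min\{\tau,1/s\}$, so that $w\le1$. By symmetry of $\Phi$, the first integral in the last line of \eqref{eq:cert} equals
\[
\Phi(-s)+\int_0^\infty\big(\varrho(x)-\varrho(-x)\big)\Phi(-\lambda x/\tau)\,dx .
\]
This integrand is nonnegative, and it is at least $c\,\varphi(s)sx$ on $[0,w]$. So the first integral is at least $\Phi(-s)+c\,\varphi(s)sw^2$. The second integral is at most $\int\varrho\le3\varphi(s)\min\{1,1/s\}$. If $\tau^2\le1/2$, it is also at most $\varphi(s)\pi\tau/|\lambda|\le C\varphi(s)\tau$. In all cases it is at most $C\varphi(s)w$. Finally, $csw^2-Cw/\sqrt k\ge-A/(sk)$ for every $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Round $k$ has at most $L^{3k}$ pairs $(I,\ba)$, and $|\chi_{I,\ba}|\le L^{2k}$. Each average in Steps 3 and 4 uses fresh examples. By Hoeffding's inequality, it is within $\frac12L^{-6k}$ of its conditional mean except with probability $2\delta^{L^{4k}/8}$. Summing over pairs and rounds, we find an event $\mathcal G$ of probability at least $1-\delta/100$ on which all these averages have this accuracy.

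\textbf{Reliability.} Suppose that $\mathcal G$ holds and the test terminates in round $k$. Then Proposition~\ref{prp:cert} applies, with $\hat s$ in place of $s$, to $H\bxi/\hat\sigma$. This vector has the same $\opt$ as $\bxi$. Hence
\[
\err(\hat\btheta)\le\widehat{\err}+L^{-6k}\le\opt+3/L+\eps/2+L^{-6k}\le\opt+\eps .
\]

\textbf{Termination.} Let $k$ be the least even integer with $k\ge\max\{2,16A\kappa\}$, and consider round $k$ of a run that ignores earlier terminations. By Chebyshev's inequality, with probability at least $0.99$,
\[
\norm{\hat\bmu-\bmu}\le C\sigma\sqrt{d/B}\qquad\text{and}\qquad|\hat\sigma/\sigma-1|\le C/\sqrt B .
\]
In that case $|\hat s-s|\le L^{-8}$, and by Pinsker's inequality $\cP_*$ is within total variation distance $C\sqrt{d/B}$ of $N(\hat\bmu,\hat\sigma^2I_d)$. Under the latter law, $z\sim N(\hat s,1)$ and $\bx\sim N(\bm0,I_{d-1})$ are independent. By the Cauchy--Schwarz inequality, the cutoff $\norm{\bx}_\infty\le L$ changes their moments by at most $L^k\sqrt{2d}\,e^{-L^2/4}$. So under $\cP_*$,
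\[
|\bE\chi_{I,\ba}-\chi^*_{I,\ba}(\hat s)|\le CL^{2k}\sqrt{d/B}+L^k\sqrt{2d}\,e^{-L^2/4}\le\tfrac12L^{-6k},
\]
and on $\mathcal G$ no failure is recorded. Since $s\ge\eps$ and $A\varphi(s)/(sk)\le\eps/16$, the threshold in Step 5 is at least $\Phi(-s)+\eps/4$. Step 4 takes place at a deterministic time $t\ge B$, to which Lemma~\ref{lem:sgd} applies. So with probability at least $0.97$ we also have $\widehat{\err}\le\Phi(-s)+\eps/4$, and the test has terminated by the end of this round. At most $L^{24k}\log(1/\delta)$ examples have been read by then. As $\kappa\le d^2$, we have $L\le d^C$, and the bound on $T$ follows.

\textbf{Rounding.} In round $k$, store each number as a multiple of $B^{-C}$ of modulus at most $B^C$. This takes $O(\log B)$ bits per number. If a number overflows, or the allotted memory is exhausted, let the procedure idle forever. The proof of reliability does not use how $\hat\bmu$, $\hat\sigma$ and $\hat\btheta$ were obtained, and it tolerates a further error of $\frac12L^{-6k}$ in each average. So it is unaffected.

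For termination, note that a round has at most $B^2$ steps, and that $\alpha$, $\sigma$ and $\norm{\btheta^*}$ lie in $[1/B,B]$. By Markov's inequality, overflow has probability at most $0.01$ over all rounds if $C$ is large. A rounding error $\bm e$ in an SGD step adds at most $2\norm{\bm e}\norm{\btheta_t-\btheta^*}+\norm{\bm e}^2$ to $\norm{\btheta_t-\btheta^*}^2$. For large $C$ these additions sum in expectation to less than $\norm{\btheta^*}^2$, which at most doubles the first term of \eqref{eq:regret}. The rounding errors in $\hat\bmu$, $\hat\sigma$ and $\bar\btheta_t$ can be made smaller than any fixed power of $1/B$, and $f$ is Lipschitz with constant $\bE\norm{\bxi}\le B$. So they are absorbed in the bounds above. The memory used through round $k$ is $O(d\log B)=O((1+\kappa)\,d\log d)$ bits.
\end{proof}

\section{Conclusions}
On Gaussian classes, SGD finds a nearly optimal linear classifier in a number of iterations that is linear in the dimension. A one-pass procedure with $d^{2-\gamma}$ bits that must be correct on nearby distributions as well needs $d^{\Theta(\kappa)}$ examples to confirm this, in the parameter range of Theorems~\ref{thm:lower} and~\ref{thm:upper}. Thus a test of this kind that stops in time polynomial in $d$ and $1/\eps$ cannot be reliable. It has to rest on a model of the data, as the analysis of \citet{BPV} does, or guarantee something weaker than near-optimal accuracy.

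Our results are asymptotic. The constants are very large, Algorithm~\ref{alg:test} serves to show that the lower bound is tight rather than as a practical proposal, and we report no experiments. We do not know whether the lower bound survives several passes over the data, or whether the factor $\gamma$ in its exponent is necessary.

\end{document}
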